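# Deterministic Unchangeability for Self-Grouping Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration can reuse the data that selected its groups if the grouping rule is *unchangeable*, meaning that one observation rarely alters its output. The Conformal Tree of Kim, O'Hagan and Ročková seeks this property without randomness, at the cost of splitting on extreme scores only. We show that this sacrifice is unnecessary. For data recorded with finite precision, every randomized rule has a deterministic, permutation-invariant counterpart with nearly the same risk and change probability, under all distributions simultaneously. For $n$ observations of $b$ bits each, the change probability grows by $O(n^{-1/2}+\log n\log b/n)$. The term $n^{-1/2}$ is unavoidable whenever the best decision depends on the relative frequency of two observations. Some dependence on $b$ is also unavoidable: on the real line, no deterministic conformal threshold is substantially less changeable, in the worst case, than an order statistic. Our construction reads its seed from an unchangeable summary of the sample. It gives deterministic same-set conformal prediction, with vanishing coverage slack, for any black-box grouping algorithm with $e^{o(n)}$ possible outputs.

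## 1 Introduction

Users of large pre-trained models often have only a small labeled dataset against which to check predictions. Conformal prediction [20] turns such a dataset into prediction sets with finite-sample coverage. Calibrating within groups lets these sets adapt to the difficulty of a query. Unknown groups must be learned, customarily on a randomly chosen part of the data.

Kim, O'Hagan and Ročková [13] proposed a way around this split. Their Conformal Tree learns the groups and calibrates on the same observations. It is a deterministic function of the unordered sample, so two users with the same data get the same answer. Its justification is *unchangeability*: a new observation should leave the fitted partition exactly as it was, with high probability. To this end the authors replace the usual splitting criteria by the range of the scores, and they leave other calibration models to future work. The range, however, need not reflect the quantiles that determine a prediction set. This raises the question we study: **which statistical procedures can be made unchangeable without randomness, and at what price?**

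With a random seed, exact agreement on neighboring samples is well studied. It underlies total-variation stability [18] and decision trees of low average sensitivity [11]. Recent conformal methods also rely on randomness, through differential privacy [7] or a random rounding offset [16]. These guarantees average over the seed for a fixed distribution. Fixing the seed can make them fail for some distributions. Hashing the sample to obtain a seed destroys unchangeability, because each new observation produces a new seed.

Deterministic results are more limited. Bagging stabilizes numerical predictions [17a, 2], and the statistical cost of numerical stability is studied in [6], but nearby outputs need not be equal. The inflated argmax [17b] makes sets of outputs overlap. Stable compression schemes [3] do give equality, for rules determined by a few observations. We know of no general method for making a deterministic rule unchangeable.

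We give such a method, which we call *self-seeding*, and determine its price.

1. Any randomized rule can be derandomized while nearly preserving its risk and its unchangeability under every distribution (Theorem 3.1).
2. Unless an observation has more than $\exp(\sqrt n/\log n)$ bits, the added change probability is $O(n^{-1/2})$. This is optimal up to a constant (Corollary 3.3).
3. On an infinite alphabet the conclusion fails. There, every deterministic unchangeable rule depends only on extreme observations when restricted to a suitable infinite subset (Theorem 3.4).
4. Arbitrary black-box grouping algorithms have deterministic unchangeable counterparts (Section 4).

Eliminating randomization is a classical theme [8]. Our table of seeds follows Newman's sampling argument [15], and taking randomness from the input goes back at least to [10]. Our summary of the sample draws on bottom-$k$ sketches [4] and staggered grids [19], and our use of Ramsey theory follows [1]. The new ingredient is a summary that rarely changes under any distribution, yet either has high entropy or nearly determines the sample.

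Section 2 describes self-seeding and Section 3 states its guarantees. Section 4 treats black-box grouping, and Section 5 concludes. Proofs are in Appendix A.

**Notations.** The observations $Z_i=(X_i,S_i)$, $i\le n+1$, are i.i.d. from a distribution $P$ on $\mathcal Z$, where $S_i=S(X_i,Y_i)$ is a conformity score. We use the multisets
$$\mathcal D=\{Z_1,\dots,Z_n\},\qquad \mathcal D'=\{Z_1,\dots,Z_{n-1},Z_{n+1}\},\qquad \mathcal D_\pm=\{Z_1,\dots,Z_{n\pm1}\}.$$
The multiplicity of $z$ in a sample is $c_z$, and $p_z=P(\{z\})$. The letter $C$ denotes absolute constants.

## 2 Self-Seeding

### 2.1 Calibration with an Unchangeable Rule

A *rule* $\mathcal A(\mathcal D,\xi)$ maps a multiset of $n$ observations and an independent seed $\xi$ to a countable set $\mathcal H$ of models. Rules are therefore permutation invariant. A rule is *deterministic* if it uses no seed.

**Definition 2.1.** Given a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, the *change probability* and *risk* of $\mathcal A$ are
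$$\delta_P(\mathcal A)=\mathbb P\{\mathcal A(\mathcal D,\xi)\ne\mathcal A(\mathcal D',\xi)\},\qquad R_P(\mathcal A)=\mathbb E\,\ell(\mathcal A(\mathcal D,\xi),Z_{n+1}).$$
Its *excess risk* is $R_P(\mathcal A)-\inf_h\mathbb E\,\ell(h,Z_1)$.

For example, $\mathcal H$ may consist of trees with a score threshold in each leaf, with $\ell$ the pinball loss.

Suppose each model determines a partition of the covariate space. Let $\Pi$ be deterministic, and let $\mathscr X$ be the group of $\Pi(\mathcal D)$ containing $X_{n+1}$. If $\mathscr X$ contains $m$ calibration points, let $S^*$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of their scores, or $\infty$ if there is none. Put $\widehat C=\{y:S(X_{n+1},y)\le S^*\}$. The next lemma is an averaged form of the coverage argument of [13].

**Lemma 1.** *For every deterministic rule and every $P$,*
$$\mathbb E\Big[\big(1-\alpha-\mathbb P\{Y_{n+1}\in\widehat C\mid\Pi(\mathcal D),\mathscr X\}\big)_+\Big]\le\delta_P(\Pi).$$
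*In particular, marginal coverage is at least $1-\alpha-\delta_P(\Pi)$.*

*Proof.* See Section A.6.

**Remark 1.** In [13] an observation is added rather than replaced. Our $\delta_P$ is at most twice the add-one change probability. Conversely, the proof of Lemma 1 extends $\Pi$ to $n+1$ points with add-one change probability at most $\delta_P(\Pi)$.

### 2.2 An Unchangeable Key

Let $|\mathcal Z|\le2^b$ with $b\ge2$, and fix any order on $\mathcal Z$. For a large absolute constant $C_0$, set
$$\lambda=\lceil\log n\rceil,\qquad t=\lceil C_0\lambda\rceil,\qquad T=\lceil C_0(\lambda+\log b)\rceil,$$
$$B=\lfloor n/\lambda^5\rfloor,\qquad k=t+\lambda^5,\qquad g=\lceil11\sqrt{\lambda n}\rceil.$$
A value $z$ is a *singleton* if $c_z=1$, and *medium* if $2\le c_z\le B$.

**Definition 2.2 (Key).** The key $\kappa$ of a sample of at most $n$ points consists of its type and the following information.

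- *Type I: at least $T$ singletons.* The key lists the $T$ smallest singletons.
- *Type II: fewer than $T$ singletons and at least $t$ medium values.* The key lists the support of the sample, and the $t$ smallest medium values together with their $\lfloor\sqrt{c_z}\rfloor$.
- *Type III: all other samples.* The key is the record produced by Algorithm 2.

Type I takes its randomness from the identities of rare values, and type II from fluctuations of counts. A type III sample may offer little randomness. However, it has at most $k-2$ repeated values, so it can be summarized almost completely.

> **Algorithm 1 (Self-seeding).**
> *Require:* a rule $\mathcal A$, a loss $\ell$, a fixed table of seeds $(\xi_v)$, and a sample $\mathcal D$.
> 1. Compute $v=\kappa(\mathcal D)$.
> 2. If $v$ has type I or II, return $\mathcal A(\mathcal D,\xi_v)$.
> 3. Otherwise, compute the rounded counts $\tilde c$ of Algorithm 2. Return the first $h\in\mathcal H$ that minimizes $\sum_z\tilde c_z\ell(h,z)$ up to an additive $1$.

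> **Algorithm 2 (Staggered rounding).**
> Start with $L=\sigma=0$ and $\tilde c\equiv0$. Scan the values $z$ in increasing order, with $a_z=\lfloor c_z/g\rfloor$. If $a_z+L\ge k$, *accept* $z$ and do the following.
> 1. Set $u_z=\lfloor(a_z+L+k\sigma)/k^2\rfloor$ and append $(z,u_z)$ to the record.
> 2. Set $\tilde c_z=g\,(k^2u_z-L-k\sigma)$.
> 3. Increase $L$ by $1$ and $\sigma$ by $u_z$.

The record determines $\tilde c$. For a type III sample, induction shows that $L\le k-2$ throughout and that values with $a_z=0$ are never accepted. An accepted value has $0\le c_z-\tilde c_z<k^2g$, and any other value has $c_z<kg$. Hence
$$\|\tilde c-c\|_1\le k^3g+T.\tag{2.1}$$
The grid is staggered because, on a fixed grid, a distribution could put all its counts near rounding boundaries at once.

## 3 Theoretical Underpinnings

The key is unchangeable under every distribution.

**Lemma 2.** *For every $P$ on $\mathcal Z$,*
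$$\mathbb P\{\kappa(\mathcal D)\ne\kappa(\mathcal D')\}\le\frac C{\sqrt n}+\frac{C\log n\log b}n.$$

*Proof.* See Section A.2.

It is also random enough to replace the seed, which gives our main result.

**Theorem 3.1.** *Let $|\mathcal Z|\le2^b$ and $n,b\ge2$. For every rule $\mathcal A$ and loss $\ell$, there is a deterministic rule $\Pi$, given by Algorithm 1, such that for all $P$ simultaneously,*
$$\delta_P(\Pi)\le\delta_P(\mathcal A)+\frac C{\sqrt n}+\frac{C\log n\log b}n,\tag{3.1}$$
$$R_P(\Pi)\le R_P(\mathcal A)+\frac{C\log^{16}n}{\sqrt n}+\frac{C\log b}n.\tag{3.2}$$
*Moreover,*
$$|R_P(\Pi)-R_P(\mathcal A)|\le\frac{C\log(nb)}n+\mathbb P\{\mathcal D\text{ has at most }C(\log^5n+\log b)\text{ distinct values}\}.\tag{3.3}$$
*A variant of $\Pi$ satisfies (3.1) and (3.2) with both middle terms replaced by $C\sqrt{\log n/n}$.*

*Proof.* See Section A.3.

The theorem assumes nothing about $\mathcal A$ or the complexity of $\mathcal H$. The comparison holds distribution by distribution, so adaptive guarantees of $\mathcal A$ carry over up to the stated terms. By (3.3), so do rates faster than $n^{-1/2}$, unless the sample is likely to have very few distinct values.

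The cost $n^{-1/2}$ in (3.1) cannot be reduced.

**Theorem 3.2.** *Let $z\ne z'$ and $0<\gamma<1/2$. Suppose a deterministic rule $\Pi$ is not constant on the samples that consist of $z$ and $z'$, each with multiplicity at least $\gamma n$. Then $\delta_P(\Pi)\ge\frac12\sqrt{\gamma/n}$ for some $P$.*

*Proof.* See Section A.4.

Call $(\mathcal H,\ell)$ *nontrivial* if there are $\varepsilon_0,\gamma>0$ and two distributions on a common two-point set, with all masses at least $2\gamma$, such that no model is $\varepsilon_0$-optimal for both. The pinball loss with scores and thresholds in $[0,1]$ is nontrivial as soon as two models differ at some $x$: use the points $(x,0)$ and $(x,1)$.

Let $\delta_{\rm rand}(\varepsilon)$ be the infimum of $\sup_P\delta_P$ over rules with excess risk at most $\varepsilon$ for all $P$. Define $\delta_{\rm det}(\varepsilon)$ in the same way for deterministic rules.

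**Corollary 3.3 (The price of determinism).** *Let $(\mathcal H,\ell)$ be nontrivial, $n\ge1/\gamma^2$ and $\log b\le\sqrt n/\log n$. Put $\eta=C\log^{16}n/\sqrt n$. For $\eta<\varepsilon\le\varepsilon_0/2$,*
$$\max\Big\{\delta_{\rm rand}(\varepsilon),\ \tfrac12\sqrt{\gamma/n}\Big\}\le\delta_{\rm det}(\varepsilon)\le\delta_{\rm rand}(\varepsilon-\eta)+\frac C{\sqrt n}.$$

*Proof.* See Section A.4.

**Remark 2.** Theorem 3.2 also applies to the tree of [13]. Take $z=(1/4,0)$, $z'=(3/4,1)$, at most two leaves, and minimum leaf size $m=n/4$. The tree splits exactly when both multiplicities reach $m$, so its change probability is at least of order $n^{-1/2}$ for some $P$. The first bound in Lemma 1 of [13] would give $O(1/n)$, and therefore fails in general. We do not use it.

Finally, some restriction on the alphabet is necessary.

**Theorem 3.4.** *Let $\Pi$ be a deterministic rule on $\mathcal Z=\mathbb N$.*

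*(i) If $\sup_P\delta_P(\Pi)\le\delta$, there is an infinite $W\subset\mathbb N$ such that, on $n$-element subsets of $W$, the output depends only on the $\lfloor\delta n\rfloor$ smallest and $\lfloor\delta n\rfloor$ largest observations.*

*(ii) If $\Pi$ outputs a real threshold, there is a distribution $P$, uniform on $n^3$ points, whose coverage $q=\mathbb P\{Z_{n+1}\le\Pi(\mathcal D)\}$ satisfies*
$$\delta_P(\Pi)\ge2q(1-q)-C/n.$$
*This already holds on a finite alphabet whose size is a tower of height $Cn$.*

*Proof.* See Section A.5.

Part (i) shows that the reliance on extremes in [13] is, in the worst case, forced by infinite precision. In part (ii), $2q(1-q)$ is the change probability of the plain sample quantile, up to $O(1/n)$. By contrast, a uniformly sampled observation has $q=1/2+o(1)$ and can be drawn with $\delta_P\le2/n$ (Lemma 7). Taking $\ell(h,z)=\mathbb I\{z\le h\}$ shows that (3.1) and (3.3) cannot both hold without a term depending on $b$.

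**Remark 3.** The table is obtained by the probabilistic method. When $b\le n$, the bounds in Section A.3 show that a table drawn once at random works with probability at least $1-e^{-n}$. It can then be published, since its guarantees also cover distributions chosen with knowledge of the table.

## 4 Black-Box Self-Grouping

Consider any grouping algorithm $\mathcal B$, such as CART or a language model asked to propose groups. It may be randomized, order dependent and unstable. Write $R_P(\mathcal B)$ for its risk when trained on $s$ observations.

**Theorem 4.1.** *Let $|\mathcal Z|\le2^b$. Suppose $\mathcal B$ takes $s\le n$ observations and has at most $M$ possible outputs. There is a deterministic rule $\Pi$ such that, for all $P$,*
$$R_P(\Pi)\le R_P(\mathcal B)+C\sqrt{\frac{\log n}n}+\frac{C\log b}n,$$
$$\delta_P(\Pi)\le4\sqrt{\frac{s\log M}{(n+1)(n+1-s)}}+C\sqrt{\frac{\log n}n}+\frac{C\log n\log b}n.$$

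*Proof.* See Section A.6.

If $\log M=o(n)$ and $\log b=o(n/\log n)$, we can take $s=(1-o(1))n$ and still have $\delta_P(\Pi)\to0$ uniformly in $P$. The deterministic rule then matches the black box trained on almost all the data. By Lemma 1, all $n$ observations can be reused for calibration with vanishing slack.

For selection among finitely many models, no assumption on precision is needed.

**Theorem 4.2.** *Let $\mathcal Z$ be arbitrary and $|\mathcal H|=M\ge2$, with $\log M\le n/\log^2n$. There is a deterministic rule whose excess risk and change probability are both at most $C\sqrt{\log(nM)/n}$ for all $P$.*

*Proof.* See Section A.6.

Empirical risk minimization does not achieve this. Under squared loss on the grid $\{0,1/n,\dots,1\}$, it changes with probability $1/2$ on fair coin tosses.

Dyadic trees with $K$ leaves, $d$ covariates and thresholds on that grid have $\log M\le CK\log(nd)$. For scores in $[0,1]$, Theorem 4.2 therefore gives a deterministic Conformal Tree that competes in pinball risk with the best such tree. Its excess risk and coverage slack are both $O(\sqrt{K\log(nd)/n})$.

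## 5 Concluding Remarks

For finite-precision data, unchangeability needs neither a special splitting criterion nor a random seed. The sample can supply the seed, at an optimal cost of order $n^{-1/2}$.

Three limitations remain. The right dependence on $b$ is open: Theorem 3.1 is informative when $\log b=o(n/\log n)$, whereas Theorem 3.4 uses a tower-sized alphabet. The rules of Section 4 need not be computationally efficient. Finally, Lemma 1 controls conditional coverage on average over partitions and groups. Validity for each realized partition requires a further correction, such as the reference sets of [12].

## References

1. N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
2. R. F. Barber, R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428.
3. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
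4. A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
5. Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.
6. A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
7. Y. H. Cho, J. Awan. Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522.
8. A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
9. P. Erdős, R. Rado. (a) A combinatorial theorem. *J. London Math. Soc.*, 1950. (b) Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.
10. O. Goldreich, A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.
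11. S. Hara, Y. Yoshida. Average sensitivity of decision tree learning. *ICLR*, 2023.
12. Y. Jin, Z. Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. arXiv:2403.03868.
13. J. Kim, S. O'Hagan, V. Ročková. Adaptive uncertainty quantification for generative AI. arXiv:2408.08990.
14. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
15. I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
16. M. Papamichalis, R. Ruane, T. Papamichalis. Replicable conformal prediction. arXiv:2608.23638.
17. J. A. Soloff, R. F. Barber, R. Willett. (a) Bagging provides assumption-free stability. *JMLR*, 2024. (b) Building a stable classifier with the inflated argmax. *NeurIPS*, 2024.
18. E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.
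19. J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694.
20. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Proofs of Theorems

In the upper bounds we may assume that $n$ exceeds an absolute constant, since otherwise they hold by enlarging $C$.

### A.1 Technical Lemmata

Fix $P$ and put $\Lambda=100\lambda$. Call $z$ *heavy* if $np_z\ge\Lambda$, and *light* otherwise. Write $p_{>z}$ and $p_{\ge z}$ for tail masses. Call $z$ *dominant* if $p_z>p_{>z}$.

The tail mass more than halves after each dominant value. Hence $\sum\sqrt{p_z}\le C\sqrt u$, where the sum is over dominant $z$ with $p_z\le u$. For a sample of size $n-1$, the bound $\max_j\mathbb P\{c_z=j\}\le C/\sqrt{np_z(1-p_z)}$ then gives
$$\sum_{z\text{ dominant},\ p_z\le u}p_z(1-p_z)\max_j\mathbb P\{c_z=j\}\le C\sqrt{u/n}.\tag{A.1}$$

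For a sample of size $n-1$ or $n$, let $c(A)$ be the number of points in $A$. Let $\mathcal E$ be the event that both of the following hold.

- Every light value has $c_z\le6\Lambda$.
- We have $|c(A)-nP(A)|\le5\sqrt{\lambda nP(A)}$ for $A=\{z\}$ and $A=\{y\ge z\}$ with $z$ heavy, and for $A=\{y>z\}$ with $z$ heavy and not dominant.

Each of these sets has $nP(A)\ge\Lambda$, so the permitted deviation is at most $nP(A)/2$. In particular, every heavy value is repeated on $\mathcal E$.

**Lemma 3.** $\mathbb P(\mathcal E^c)\le n^{-2}$.

*Proof.* For light $z$, we have $\mathbb P\{c_z\ge6\Lambda\}\le(enp_z/6\Lambda)^{6\Lambda}\le np_z2^{-6\Lambda}$, and these bounds sum to at most $n2^{-6\Lambda}$. There are at most $3n$ sets $A$. Each violates its condition with probability at most $2n^{-5}$, by Chernoff's inequality. ∎

The next lemma bounds the chance of sitting on a boundary in terms of the chance of falling on either side of it. Let $\phi(x)=\min(x,1-x)^{3/4}$, which is concave on $[0,1]$.

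**Lemma 4.** *Take a sample of size $n-1$. Let $z$ be heavy and not dominant, and let the event $E$ be determined by $(c_y)_{y<z}$. For every integer $j$,*
$$p_z\,\mathbb P\{E,\ c_z=j,\ \mathcal E\}\le C\sqrt{p_z/n}\ \mathbb P(E)\ \phi\big(\mathbb P\{c_z\le j\mid E\}\big).$$

*Proof.* Given $(c_y)_{y<z}$, the count $c_z$ is distributed as $U\sim\mathrm{Bin}(r,p)$, where $r=c(\{y\ge z\})$ and $p=p_z/p_{\ge z}$. De Moivre's identity, which follows by induction on $j$, reads
$$p(r-j)\,\mathbb P\{U=j\}=\mathbb E[(rp-U)\mathbb I\{U\le j\}]=\mathbb E[(U-rp)\mathbb I\{U>j\}].$$
By Hölder's inequality, this is at most $\|U-rp\|_4\,\phi(\mathbb P\{U\le j\})$. Also $\|U-rp\|_4^4\le3(rp)^2+rp$.

The event $\{c_z=j\}\cap\mathcal E$ is possible only if $rp\le2np_z$ and $r-j\ge np_{>z}/2\ge np_{\ge z}/4$. For such $r$,
$$p_z\,\mathbb P\{U=j\}\le\frac4n\,p(r-j)\,\mathbb P\{U=j\}\le C\sqrt{p_z/n}\ \phi(\mathbb P\{U\le j\}).$$
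Average over the earlier counts in $E$ and apply Jensen's inequality. ∎

We next show that keys of types I and II are spread out. Let $w_W$ be the probability that independent counts $c_z\sim\mathrm{Poisson}(np_z)$ have support $W$. Then $\sum_Ww_W=1$, and
$$w_W=e^{-n(1-P(W))}\prod_{z\in W}(1-e^{-np_z})$$
depends only on $(p_z)_{z\in W}$.

**Lemma 5.** *There is an absolute constant $\rho<1$ with the following property. A type I key has probability at most $e\sqrt n\,e^{-T}$, and a type II key with support $W$ has probability at most $e\sqrt n\,\rho^tw_W$.*

*Proof.* The counts of $\mathcal D$ are the Poisson counts conditioned on having total $n$. That event has probability at least $1/(e\sqrt n)$, so it suffices to bound Poisson probabilities.

A type I key forces $T$ specified counts to equal $1$, and each does so with probability at most $1/e$.

Given the support $W$, the counts in $W$ are independent Poisson variables conditioned to be positive. A type II key therefore has conditional probability at most $\rho^t$, where
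$$\rho=\sup_{\mu>0,\ i}\ \mathbb P\{U\ge2,\ \lfloor\sqrt U\rfloor=i\mid U\ge1\},\qquad U\sim\mathrm{Poisson}(\mu).$$
For bounded $\mu$, the probability $\mathbb P\{U=1\mid U\ge1\}$ is bounded below. As $\mu\to\infty$, the variable $2(\sqrt U-\sqrt\mu)$ converges in law to a standard normal, so the supremum over $i$ is eventually below $0.7$. Thus $\rho<1$. ∎

We take $C_0\ge10$ large enough that $\rho^{-t}\ge n^{10}$.

### A.2 Proof of Lemma 2

In this section, counts refer to $\mathcal D_-$. If $\kappa(\mathcal D)\ne\kappa(\mathcal D')$, then $Z_n\ne Z_{n+1}$, and adding at least one of them changes $\kappa(\mathcal D_-)$. Hence
$$\mathbb P\{\kappa(\mathcal D)\ne\kappa(\mathcal D')\}\le n^{-2}+2\sum_zp_z(1-p_z)\,\mathbb P\{\kappa(\mathcal D_-+z)\ne\kappa(\mathcal D_-),\ \mathcal E\}.$$
By Definition 2.2, adding $z$ can change the key only in the following four cases. We bound the contribution of each to the sum.

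**Case 1: $c_z=0$, and fewer than $T$ singletons precede $z$.** The contribution is at most the probability that $Z_n$ is among the $T$ smallest singletons of $\mathcal D$. By exchangeability, this is at most $T/n$.

**Case 2: $c_z=1$, and fewer than $T$ singletons precede $z$.** There are at most $T$ such values, and on $\mathcal E$ they are light. They contribute at most $T\Lambda/n$.

**Case 3: $z$ is medium, fewer than $t$ medium values precede it, and either $c_z=B$ or $c_z+1$ is a square.** Light values contribute at most $t\Lambda/n$.

On $\mathcal E$, a heavy medium value has $p_z\le2B/n$ and $|c_z-np_z|\le5\sqrt{\lambda np_z}$. This window contains at most $C\sqrt\lambda$ of the boundary values $j\le B$ in question. By (A.1), dominant values contribute at most $C\sqrt{\lambda B}/n\le C/\sqrt n$.

For the other heavy values, let $E_z$ be the event that fewer than $t$ medium values precede $z$, and put $\pi_z=\mathbb P\{E_z,\ c_z\le B\}$. On $\mathcal E$, at most $t$ heavy values satisfy both conditions, so $\sum_{z\text{ heavy}}\pi_z\le t+1$. Lemma 4 and Hölder's inequality bound their contribution by
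$$C\sqrt{\frac\lambda n}\sum_{z\text{ heavy},\ p_z\le2B/n}p_z^{1/2}\pi_z^{3/4}\le C\sqrt{\frac\lambda n}\Big(\frac{2B}n\Big)^{1/4}(t+1)^{3/4}\le\frac C{\sqrt n}.$$

**Case 4: both samples have type III, and the record changes.** This is possible on $\mathcal E$ only if there are at most $k-2$ heavy values. Call them $z_1<z_2<\cdots$. Light values have $a_z=0$ before and after the addition, so they play no role.

On $\mathcal E$, both $c_{z_i}$ and $c_{z_i}+1$ lie in a fixed interval of length less than $g$. So there are nonrandom integers $\bar a_i$ and $j_i$ such that, before and after the addition,
$$a_{z_i}=\bar a_i+\beta_i,\qquad\beta_i=\mathbb I\{c_{z_i}>j_i\}.$$
We analyze the scan over heavy values with these inputs. It is defined for every bit pattern $\beta$ and agrees with Algorithm 2 on $\mathcal E$. By the *list* we mean the set of values accepted so far. At any fixed stage of the scan, the following hold across all bit patterns.

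*(a) The length $L$ determines the list.* Suppose two patterns have $L<L'$ before a step. Their inputs satisfy $a\le a'+1$, so $a+L\le a'+L'$. If the first pattern accepts, so does the second, and the lengths stay strictly ordered. Patterns with equal lists that decide differently acquire different lengths. Induction gives (a).

*(b) Among patterns with the same list, $\sigma$ determines the record, and the values of $\sigma$ differ by at most $L$.* Consider an accepted step. If $\sigma<\sigma'$, then
$$0\le(a'+k\sigma')-(a+k\sigma)\le1+kL<k^2,$$
so $u\le u'\le u+1$. The strict order persists, and the gap grows by at most one. If $\sigma=\sigma'$, then $|u-u'|\le1$, and the new states differ exactly when the new records do. Induction gives (b).

Adding $z_i$ changes the record only if $c_{z_i}=j_i$ and the bit $\beta_i$ affects step $i$. This can happen in two ways.

- *The bit affects acceptance.* Then $L=k-\bar a_i-1$. By (a), this singles out at most one list.
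- *The value is accepted under both bits, but $u_{z_i}$ changes.* Then $k^2$ divides $\bar a_i+1+L+k\sigma$. This determines $L$, because $L<k$, and then determines $\sigma$ modulo $k$. By (a) and (b), it singles out at most one record.

Consider the first way. Let $E_i$ be the event that the list before step $i$ is the one singled out, and put $x_i=\mathbb P\{\beta_i=0\mid E_i\}$. Let $Q_i$ be the sum of the squared probabilities of the possible lists after step $i$, with $Q_0=1$. Each list determines its predecessor, and step $i$ splits $E_i$ according to $\beta_i$. Therefore
$$Q_{i-1}-Q_i\ge2\,\mathbb P(E_i)^2x_i(1-x_i)\ge\big(\mathbb P(E_i)\phi(x_i)\big)^2.$$
By Lemma 4 and the Cauchy–Schwarz inequality, the non-dominant values contribute at most
$$C\sum_i\sqrt{p_{z_i}/n}\,\sqrt{Q_{i-1}-Q_i}\le C/\sqrt n.$$
The second way is handled identically, with records in place of lists. Each dominant value has only one boundary $j_i$, so by (A.1) the dominant values contribute at most $C/\sqrt n$.

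The four cases sum to at most $C/\sqrt n+CT\lambda/n$, which proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Write $\mathbf Z=(Z_1,\dots,Z_{n+1})$, and let $G$ be the event that $\mathcal D$ has type I or II.

**Lemma 6.** *Let $F_1(\mathbf Z,\xi)$ and $F_2(\mathbf Z,\xi)$ take values in $[0,1]$. There is a table $(\xi_v)$ such that, for all $P$ and $j=1,2$,*
$$\Big|\mathbb E\big[\mathbb I_G\,\big(F_j(\mathbf Z,\xi_{\kappa(\mathcal D)})-F_j(\mathbf Z,\xi)\big)\big]\Big|\le\frac{T+3}n.$$

*Proof.* Put $N=n^4$. First consider *grid distributions*, whose masses are multiples of $1/N$. There are at most $2^{bN}$ of them.

Draw the $\xi_v$ as independent copies of $\xi$. Let $W_v=\mathcal Z$ if $v$ has type I, and let $W_v$ be the recorded support if $v$ has type II. For fixed $P$ and $j$, define
$$V_v=\mathbb E_{\mathbf Z}\big[\mathbb I\{\kappa(\mathcal D)=v,\ Z_{n+1}\in W_v\}\,F_j(\mathbf Z,\xi_v)\big].$$
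These variables are independent, and $0\le V_v\le q_v:=\mathbb P\{\kappa(\mathcal D)=v\}$.

*Type I.* Lemma 5 gives $\sum q_v^2\le e\sqrt n\,e^{-T}$ over type I keys. By Hoeffding's inequality, $|\sum(V_v-\mathbb EV_v)|>1/n$ with probability at most $2\exp(-2e^{T-1}n^{-5/2})$. Since $e^T\ge(nb)^{10}$, a union bound gives seeds for which this happens for no grid distribution and neither $j$.

*Type II.* Fix a support $W$ and sum over type II keys with that support. Poisson conditioning gives $\sum q_v\le e\sqrt n\,w_W$, so Lemma 5 gives $\sum q_v^2\le e^2n\rho^tw_W^2$. Thus $|\sum(V_v-\mathbb EV_v)|>w_W/n$ with probability at most $2\exp(-2n^7/e^2)$.

In these terms all $n+1$ observations lie in $W$. The inequality therefore involves $P$ only through $(p_z)_{z\in W}$, which has at most $(N+1)^n$ grid values, whatever the size of the alphabet. A union bound gives suitable seeds for this $W$. Different supports use disjoint parts of the table, so we can make this choice separately for each $W$. The errors sum to at most $\sum_Ww_W/n=1/n$.

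We have omitted the event that $\mathcal D$ has type II and $Z_{n+1}$ lies outside its support. In that event $Z_{n+1}$ is one of at most $T$ singletons of $\mathcal D_+$, which has probability at most $T/n$. This proves the bound $(T+2)/n$ for grid distributions.

For general $P$, draw $N$ points from $P$, and then draw $n+1$ of them with replacement. Given the $N$ points, this is a sample from a grid distribution. Given that no index repeats, it is an i.i.d. sample from $P$. An index repeats with probability at most $n^{-2}$, which adds at most $2n^{-2}\le1/n$ to the bound. ∎

Apply Lemma 6 with
$$F_1=\mathbb I\{\mathcal A(\mathcal D,\xi)\ne\mathcal A(\mathcal D',\xi)\},\qquad F_2=\ell(\mathcal A(\mathcal D,\xi),Z_{n+1}).$$

*Proof of (3.1).* Suppose $\mathcal D$ and $\mathcal D'$ have the same key. For type III their outputs are equal, and for types I and II they use the same seed. Hence
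$$\delta_P(\Pi)\le\mathbb P\{\kappa(\mathcal D)\ne\kappa(\mathcal D')\}+\delta_P(\mathcal A)+(T+3)/n.$$
Now apply Lemma 2.

*Proof of (3.3).* We have $|R_P(\Pi)-R_P(\mathcal A)|\le(T+3)/n+\mathbb P(G^c)$. A type III sample has fewer than $T+k$ distinct values.

*Proof of (3.2).* Counts now refer to $\mathcal D$. On $G^c$, the model $\Pi(\mathcal D)$ has population loss at most
$$\inf_h\mathbb E\,\ell(h,Z_1)+2\|\tilde c/n-p\|_1+1/n.$$
The infimum is at most the risk of $\mathcal A$ conditional on $\mathcal D$. It remains to bound $\mathbb E[\mathbb I_{G^c}\|\tilde c/n-p\|_1]$.

Let $H$ be the set of heavy values. The event $G^c\cap\mathcal E$ requires $|H|\le k$ and $c(H^c)\le T+6\Lambda k$. Since $c/n$ and $p$ both have total mass one,
$$\|c/n-p\|_1\le2\sum_{z\in H}|c_z/n-p_z|+2c(H^c)/n.$$
When $|H|\le k$, the sum over $H$ has expectation at most $\sqrt{k/n}$. Together with (2.1) and Lemma 3, this gives
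$$R_P(\Pi)-R_P(\mathcal A)\le C\Big(\sqrt{\frac kn}+\frac{k^3g+T+\Lambda k}n\Big).$$
Since $k\le C\lambda^5$, (3.2) follows.

*The variant.* Set $B=n$, so that every repeated value is medium. For type III, let the key list the fewer than $t$ repeated values with their $\lfloor\sqrt{c_z}\rfloor$. Put $\tilde c_z=\lfloor\sqrt{c_z}\rfloor^2$ for these values and $\tilde c_z=0$ otherwise. Lemmas 5 and 6 are unaffected. Now $\|\tilde c-c\|_1\le2\sqrt{tn}+T$, and the preceding argument with $|H|\le t$ gives the risk bound.

In Section A.2, only Cases 1–3 remain, and only the heavy values in Case 3 need a new bound. On $\mathcal E$ these lie among the $t$ smallest heavy values, a nonrandom set. Squares above $np_z/2$ are at least $\sqrt{np_z}$ apart, and the binomial distribution is unimodal. Therefore
$$\mathbb P\{c_z+1\text{ is a square},\ \mathcal E\}\le2\max_j\mathbb P\{c_z=j\}+C/\sqrt{np_z}.$$
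Each such value contributes at most $C\sqrt{p_z/n}$, for a total of at most $C\sqrt{t/n}$. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

There is a $j$ with $\gamma n\le j<j+1\le(1-\gamma)n$ such that $\Pi$ differs on the samples with $j$ and $j+1$ copies of $z$. Put $p_z=\theta=j/(n-1)$ and $p_{z'}=1-\theta$. Both masses are at least $\gamma$. Stirling's bound for binomial coefficients gives
$$\delta_P(\Pi)\ge2\theta(1-\theta)\,\mathbb P\{\mathrm{Bin}(n-1,\theta)=j\}\ge\frac{2\theta(1-\theta)}{\sqrt{8(n-1)\theta(1-\theta)}}\ge\frac12\sqrt{\frac\gamma n}.$$
This proves Theorem 3.2.

The upper bound in Corollary 3.3 is Theorem 3.1, and $\delta_{\rm rand}\le\delta_{\rm det}$ is immediate. Under either distribution in the definition of nontriviality, both multiplicities are at least $\gamma n$ with probability at least $1-2e^{-2n\gamma^2}>1/2$. A rule that is constant on these samples therefore has excess risk above $\varepsilon_0/2$ under one of the two distributions. So Theorem 3.2 applies to every deterministic rule with excess risk at most $\varepsilon$. ∎

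### A.5 Proof of Theorem 3.4

Suppose $\mathcal D_+$ consists of distinct points $z_1<\dots<z_{n+1}$. Then $\mathcal D$ and $\mathcal D'$ arise by deleting $z_a$ and $z_{a'}$, where $(a,a')$ is a uniformly random pair of distinct indices.

(i) The canonical Ramsey theorem [9a] states the following. For any function on the $n$-element subsets of $\mathbb N$, there are an infinite $W$ and a set $I\subseteq\{1,\dots,n\}$ such that two $n$-element subsets of $W$ have the same value exactly when their order statistics agree at all positions in $I$.

Apply this to $\Pi$, and let $i\in I$. The $i$-th order statistics of $\mathcal D$ and $\mathcal D'$ differ whenever $\min(a,a')\le i<\max(a,a')$. Taking $P$ uniform on ever larger finite subsets of $W$ gives
$$\delta\ge\frac{2i(n+1-i)}{n(n+1)}\ge\frac{\min(i,n+1-i)}n.$$
So every position in $I$ is among the first or last $\lfloor\delta n\rfloor$.

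(ii) Color each $n$-element set $A$ by $|\{z\in A:z\le\Pi(A)\}|\in\{0,\dots,n\}$. By Ramsey's theorem, some set $W$ of size $n^3$ has all its $n$-element subsets of one color $r$. An alphabet whose size is a tower of height $Cn$ suffices for this [9b].

Let $P$ be uniform on $W$. The $n+1$ observations are distinct with probability at least $1-1/n$. If $a\le r$, the threshold fitted without $z_a$ is at least $z_{r+1}$, and so covers $z_a$. If $a\ge r+2$, it is below $z_{r+1}$, and so misses $z_a$. Hence $|q-r/n|\le C/n$, and
$$\delta_P(\Pi)\ge\frac{2r(n-r)}{n(n+1)}-\frac1n\ge2q(1-q)-\frac Cn.\qquad∎$$

### A.6 Proofs of Lemma 1 and Theorems 4.1 and 4.2

*Proof of Lemma 1.* Let $f_h$ be the fraction of the $n+1$ leave-one-out fits of $\mathcal D_+$ that equal $h$. Let $h^+$ be the first maximizer of $f_h$. Given $\mathcal D_+$, the probability that $\Pi(\mathcal D)\ne\Pi(\mathcal D')$ is at least $1-\sum_hf_h^2\ge1-f_{h^+}$. Thus $\mathbb P\{\Pi(\mathcal D)\ne h^+\}\le\delta_P(\Pi)$.

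Let $\mathcal J$ be the set of pairs (model, group) at which the conditional coverage in the lemma is below $1-\alpha$. Write $\mathscr X_h$ and $\widehat C_h$ for the test group and prediction set obtained from a model $h$, and put
$$V(h)=\big(\mathbb I\{Y_{n+1}\notin\widehat C_h\}-\alpha\big)\,\mathbb I\{(h,\mathscr X_h)\in\mathcal J\}\in[-\alpha,1-\alpha].$$
Given $\mathcal D_+$ and $\mathscr X_{h^+}$, the test point is uniform among the observations in that group. So $\mathbb EV(h^+)\le0$. The left side of the lemma equals $\mathbb EV(\Pi(\mathcal D))$, which is therefore at most $\delta_P(\Pi)$. ∎

For Theorem 4.1 we first build a randomized rule from standard ingredients: subsampling as in [17a], an information bound in the style of [5], and correlated sampling.

**Lemma 7 ([4, 14]).** *On a finite set, there is a sampler that uses a common seed, has law $\mu$ on input $\mu$, and gives different outputs on $\mu$ and $\mu'$ with probability at most $2\,\mathrm{TV}(\mu,\mu')$.*

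*Proof.* Draw independent pairs $(h_j,U_j)$, with $h_j$ uniform on the set and $U_j$ uniform on $[0,1]$. Return the first $h_j$ with $U_j\le\mu(h_j)$. The first pair accepted by either input is accepted by both with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$. ∎

*Proof of Theorem 4.1.* Let $\mu_{\mathcal D}$ be the law of $\mathcal B$ on a uniformly random ordered subsample of $s$ points of $\mathcal D$. Let $\mathcal A$ sample from $\mu_{\mathcal D}$ as in Lemma 7. Then
$$R_P(\mathcal A)=R_P(\mathcal B),\qquad\delta_P(\mathcal A)\le4\,\mathbb E\,\mathrm{TV}(\mu_{\mathcal D},\mu_{\mathcal D_+}).$$

Fix $\mathcal D_+$, and let $\hat h\sim\mu:=\mu_{\mathcal D_+}$ be the output on a random subsample. Let $O$ be either the set of included indices or the set of omitted indices, and let $o$ be a uniform element of $O$. We claim that the mutual information satisfies
$$I(\hat h;o)\le\log M/|O|.$$
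Given $\hat h=h$, let $\nu$ be the law of $o$. Maclaurin's inequality gives $\mathbb E\prod_{i\in O}\big((n+1)\nu(i)\big)\le1$ for uniform $O$. Apply the variational formula for relative entropy to the logarithm of this product. It shows that the conditional law of $O$ has divergence at least $|O|\,\mathrm{KL}(\nu\,\|\,\mathrm{uniform})$ from the uniform law. Averaging over $h$ gives $|O|\,I(\hat h;o)\le I(\hat h;O)\le\log M$, as claimed.

Put $s'=n+1-s$. Let $\mu_{+i}$ and $\mu_{-i}$ be the laws of $\hat h$ given that $i$ is included or omitted. Since $(n+1)\mu=s\mu_{+i}+s'\mu_{-i}$, we have $\mathrm{TV}(\mu_{-i},\mu)=(s/s')\,\mathrm{TV}(\mu_{+i},\mu)$. The two choices of $O$ and Pinsker's inequality give
$$\frac1{n+1}\sum_i\mathrm{TV}(\mu_{-i},\mu)\le\min\Big\{\sqrt{\frac{\log M}{2s'}},\ \frac s{s'}\sqrt{\frac{\log M}{2s}}\Big\}\le\sqrt{\frac{s\log M}{(n+1)s'}}.$$
The left side is the conditional expectation of $\mathrm{TV}(\mu_{\mathcal D},\mu_{\mathcal D_+})$ given $\mathcal D_+$. Now apply the variant in Theorem 3.1 to $\mathcal A$. ∎

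*Proof of Theorem 4.2.* Replace each observation $z$ by its vector of losses $(\ell(h,z))_{h\in\mathcal H}$, rounded to multiples of $1/n$. This changes every risk by at most $1/n$. The new alphabet has $b=M\lceil\log_2(n+1)\rceil$, so $\log b\le C\log(nM)$.

Let $\mathcal B$ be empirical risk minimization on $s=\lceil n/2\rceil$ points. By Hoeffding's inequality, its excess risk is at most $C\sqrt{\log M/n}$. Apply Theorem 4.1. The assumption on $M$ gives $\log n\log b/n\le C\sqrt{\log(nM)/n}$, which completes the proof. ∎
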